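\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}

\begin{document}
\title{A singular vanishing-discount limit for the phase transition in the kinetic Czir\'ok mean-field game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the kinetic Czir\'ok mean-field game of Grover and Huo, inertial agents on a ring of length $l$ minimize a long-run average cost. The ordered state acquires imaginary eigenvalues when the control cost $r$ falls to a critical value $r_c$. We prove that this threshold does not survive discounting. Assume that $l>2$ and that the preferred-speed function has slope in $(0,1)$ at the ordered speed. Then there is $r_*<r_c$ such that, for each $r>r_*$, the ordered state is locally nonlinearly stable at all sufficiently small discount rates. As $l\to\infty$, $r_c$ diverges, whereas $r_*$ tends to an explicit value $r_\infty$, at which the speed of density waves relative to the flock equals the thermal speed. For $r\ge r_\infty$ the ordered state is stable on every ring and at every positive discount rate up to $(20r)^{-1/2}$. On long rings and at small discount rates, it is nonlinearly unstable for $r<r_\infty$, and travelling waves bifurcate near $r_\infty$. The same comparison of speeds decides whether the Czir\'ok model itself is spectrally stable on all rings.
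\end{abstract}

\maketitle

\begin{quotation}
When does a uniform flock of optimizing agents break into travelling bands? A natural test is to let the agents weigh all future times equally and look for undamped waves. For a flocking game with inertia, we show that this test gives a different answer from that of agents who discount the future, however slightly. On a long ring, patient agents leave the uniform state under the same condition as agents who follow a fixed alignment rule: density waves must outrun the random spread of individual speeds.
\end{quotation}

\section{Introduction}

Mean-field games (MFGs) \cite{LL,HMC} describe collective behavior as a Nash equilibrium of many optimizing agents. Grover and Huo \cite{GH} proposed such a game as an inverse model for the Czir\'ok model of collective motion \cite{CBV,GPY}. Their agents control their acceleration and minimize a long-run average cost. They found numerically that two eigenvalues of the ordered state meet on the imaginary axis at a control cost $r_c$, and they computed travelling waves below it. Their stability result is linear and assumes that a certain matrix is invertible. The bifurcation analysis was left open.

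An average cost is commonly regarded as the limit of discounted costs as the discount rate $\delta$ tends to zero, and one expects the phase diagram to pass to the limit. This happens in the Kuramoto MFG, where the discounted threshold $\delta\sigma^2+\sigma^4/2$ of Carmona, Cormier and Soner \cite{CCS} tends to the ergodic threshold of Yin et al. \cite{Yin}. For mildly non-monotone couplings, Cirant and Porretta \cite{CP} proved that the long-time and vanishing-discount limits commute. Recent work treats discounted potential games \cite{Hofer} and local turnpike properties of two-population systems \cite{GKM}. Flocking equations have been derived from MFGs in the opposite limit of large discount \cite{DLR,BC}.

In this paper we show that the expectation fails for the Czir\'ok game, and we locate the transition that discounting agents undergo. We work under assumption (\ref{eq:G}) below, which covers the parameters used in Ref.~\onlinecite{GH}. Stability and instability are local and nonlinear (Definition \ref{def:stab}). The main result is Theorem \ref{thm:main}: on every ring, the ordered state remains stable at small discount rates down to a cost $r_*(l)<r_c(l)$, and
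\begin{equation}\label{eq:rinf}
\lim_{l\to\infty}r_c(l)=\infty,\qquad
\lim_{l\to\infty}r_*(l)=r_\infty:=4\left(\frac{\xi\,G'(\xi)}{\sigma\,(1-G'(\xi))}\right)^4 .
\end{equation}
Here $G$ is the preferred-speed function, $\xi$ the ordered speed and $\sigma$ the noise intensity. The value $r_\infty$ is sharp. For $r\ge r_\infty$, stability holds on every ring whenever $0<r\delta^2\le1/20$ (Theorem \ref{thm:sub}). For $r<r_\infty$, it fails when $l$ is large and then $\delta$ is small. In the same regime, travelling waves bifurcate near $r_\infty$ (Theorem \ref{thm:waves}).

A jump of a stability threshold under arbitrarily weak damping is known in mechanics as Ziegler's paradox \cite{Ziegler,KV}. Here the discount plays the part of the damping, and it enlarges the stable range. The condition behind $r_\infty$ is a subcharacteristic condition in the sense of Whitham \cite{Whitham}. As in Refs.~\onlinecite{Yin,CCS,GPY}, we reduce the problem to an equation for the mean field. We treat it with Krein's theory of Wiener--Hopf operators \cite{Krein}. For $\delta>0$ no invertibility assumption is needed, because the imaginary part of the Lasry--Lions duality identity \cite{LL} has a sign.

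\section{The Czir\'ok model on rings of arbitrary length}\label{sec:cz}

An agent has position $x$ on a ring of length $l$ and speed $u\in\mathbb R$. A probability density $\rho(t,x,u)$ generates the field of preferred speeds
\begin{equation}\label{eq:W}
W(t,x)=G\Big(\frac l2\int_{-1}^1\!\int_{\mathbb R}u\,\rho(t,x-x',u)\,du\,dx'\Big).
\end{equation}
Throughout the paper, $G$ is smooth and
\begin{equation}\label{eq:G}
l>2,\qquad \sigma>0,\qquad G(\xi)=\xi>0,\qquad 0<g:=G'(\xi)<1 .
\end{equation}
For the cubic $G(u)=\frac{h+1}5u-\frac h{125}u^3$ of Ref.~\onlinecite{GH} one has $g=(13-2h)/5$, so this means $4<h<13/2$.

The Czir\'ok model with relaxation rate $\gamma$ is $dx=u\,dt$, $du=\gamma(W-u)dt+\sigma dB_t$. Its ordered state is uniform in $x$ and Gaussian in $u$, with mean $\xi$ and variance $\theta=\sigma^2/(2\gamma)$. Set
\[
v=\frac{u-\xi}{\sqrt\theta},\qquad y=\frac{\gamma(x-\xi t)}{\sqrt\theta},\qquad w=\frac{W-\xi}{\sqrt\theta},\qquad \mu=\frac{\xi}{\sqrt\theta},
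\]
and then measure time in units of $1/\gamma$. Write the density as $1+n$ times the ordered state. Let $\av\cdot$ be the standard Gaussian average in $v$, and put $\partial_v^*=v-\partial_v$ and $\Lambda=\partial_v^*\partial_v$. If the drift of $v$ is $-v+c$, then
\begin{equation}\label{eq:FP}
n_t+vn_y+\Lambda n=\partial_v^*[(1+n)c],\qquad w=\mathcal G\big(\phi*\av{(\mu+v)n}\big).
\end{equation}
Here $\phi*$ is the average over the interaction window and $\mathcal G(q)=(G(\xi+\sqrt\theta q)-\xi)/\sqrt\theta$. The Czir\'ok model is the case $c=w$.

\subsection{Linearization and the characteristic equation}

The $k$th Fourier mode is $e^{i\kappa y}$, and $g\,\phi*$ multiplies it by $g_k$, where
\[
\kappa=\kappa_k=\frac{2\pi k\sqrt\theta}{l\gamma},\qquad g_k=g\,\frac{\sin(2\pi k/l)}{2\pi k/l}.
\]
We have $g_k\to0$ and $|g_k|<g_1<g$ for $k\ge2$. Negative $k$ follow by conjugation. With $\varrho=\av n$ and $m=\av{vn}=\av{n_v}$, a solution of the linearized equations proportional to $e^{\lambda t+i\kappa y}$ satisfies
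\begin{equation}\label{eq:mom}
\lambda\varrho+i\kappa m=0,\qquad w=g_k(\mu\varrho+m).
\end{equation}
Put $E_t=1-e^{-t}$. Differentiation verifies that
\begin{equation}\label{eq:semi}
e^{-t(\Lambda\pm i\kappa v)}1=\exp\Big(\mp i\kappa vE_t-\kappa^2\int_0^tE_s^2\,ds\Big).
\end{equation}
We shall also use the function
\[
f(t)=e^{-t-\kappa^2(t-E_t)},\qquad -f'=(1+\kappa^2E_t)f .
\]
In the Czir\'ok model $(\lambda+\Lambda+i\kappa v)n=vw$, so (\ref{eq:semi}) gives $\varrho=-i\kappa w\int_0^\infty e^{-\lambda t}E_te^tf\,dt$. Since $(\partial_t+\kappa^2)(E_te^tf)=-f'$, the characteristic equation for $k\ge1$ is
\begin{equation}\label{eq:cz}
\lambda+\kappa^2=g_k(\lambda-i\kappa\mu)\int_0^\infty e^{-\lambda t}(-f'(t))\,dt .
\end{equation}

\subsection{The subcharacteristic condition}

Long density waves move relative to the flock at speed $g\xi/(1-g)$. This is at most the thermal speed $\sqrt\theta$ exactly when
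\begin{equation}\label{eq:S}
g(1+\mu)\le1 .
\end{equation}
We use (\ref{eq:S}) through its consequence
\begin{equation}\label{eq:S2}
|g_k(\omega+\kappa\mu)|<\max(|\omega|,\kappa)\qquad(k\ge1,\ \omega\in\mathbb R).
\end{equation}
Garnier et al.\ \cite{GPY} derived an equivalent characteristic equation and proved stability for sufficiently large noise. The following lemma makes the condition explicit.

\begin{lemma}\label{lem:cz}
If (\ref{eq:S}) holds, then (\ref{eq:cz}) has no root with $\re\lambda\ge0$, for any $l$ and $k\ge1$. Otherwise it has a root with $\re\lambda>0$ for $k=1$ and all large $l$.
\end{lemma}

\begin{proof}
Assume (\ref{eq:S}), and let $\lambda=-i\omega$ be a root with $\omega$ real. The identity $\av{|n_v|^2}=\re(w\bar m)$ gives $|m|\le|w|$. If $|\omega|\ge\kappa$, then $w=g_k(1+\kappa\mu/\omega)m$ contradicts (\ref{eq:S2}). If $|\omega|\le\kappa$, the real part of (\ref{eq:cz}) is
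\[
\kappa^2=g_k(\omega+\kappa\mu)\int_0^\infty\sin(\omega t)(-f')\,dt .
\]
The integral has modulus at most $|\omega|\int f\le\kappa$, which again contradicts (\ref{eq:S2}). The argument still applies as $g_k$ is scaled down to $0$, and roots in $\re\lambda\ge0$ stay bounded during this deformation. There are none at its end, so there were none at its start.

For the converse put $\lambda=\kappa\nu$ and let $l\to\infty$. Then (\ref{eq:cz}) reads $\nu+\kappa=g(\nu-i\mu)(1-\kappa\nu)+O(\kappa^2)$. With $s=g\mu/(1-g)>1$, the implicit function theorem gives the root $\nu=-is+\kappa(s^2-1)/(1-g)+O(\kappa^2)$.
\end{proof}

\section{A discounted mean-field game Czir\'ok model}\label{sec:mfg}

Now let $du=\alpha\,dt+\sigma dB_t$. Given a field $W$, each agent minimizes
\[
\mathbb E\int_0^\infty e^{-\delta t}\big[(W(t,x_t)-u_t)^2+r\alpha_t^2\big]dt .
\]
An \emph{equilibrium} with a given initial density is a field $W$ that is reproduced, through (\ref{eq:W}), by the density of the optimally controlled state.

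For $W=\xi$ the value function is $r\gamma(u-\xi)^2$ plus a constant, and $\alpha=-\gamma(u-\xi)$, where $\gamma>0$ solves $r\gamma(\gamma+\delta)=1$. This gives the ordered equilibrium. We use the variables of Sec.~\ref{sec:cz} with this $\gamma$, and put
\[
\beta=\delta/\gamma,\qquad D=1+\beta .
\]
Write the perturbation of the value function as $-2r\gamma\theta a$. The MFG system consists of (\ref{eq:FP}) and
\begin{equation}\label{eq:HJB}
-a_t-va_y+(\beta+\Lambda)a=D\big(vw-\tfrac12w^2\big)+\tfrac12a_v^2,\qquad c=a_v .
\end{equation}
At $\delta=0$ this is the system of Ref.~\onlinecite{GH}.

Let $\cH$ be the $L^2$ space of the ordered state, with norm $\|\cdot\|$, and let $\cH_0$ be its subspace of functions with mean zero. An initial density is an element $n_0\ge-1$ of $\cH_0$. Let $X_\eta$ be the space of fields $w\in C([0,\infty);H^1)\cap C^1([0,\infty);L^2)$ with
\[
\|w\|_\eta=\sup_{t\ge0}e^{-\eta t}\big(\|w(t)\|_{H^1}+\|w_t(t)\|_{L^2}\big)<\infty .
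\]

\begin{definition}\label{def:stab}
An equilibrium is \emph{$\epsilon$-close} if $\|n_0\|+\|w\|_0\le\epsilon$. The ordered state is \emph{stable} if, for all small $\epsilon$, each density with $\|n_0\|$ small enough has exactly one $\epsilon$-close equilibrium, and $\|n(t)\|\le Ce^{-t/C}\|n_0\|$ along it. It is \emph{unstable} if, for some $\epsilon>0$, the densities that have an $\epsilon$-close equilibrium are nowhere dense among all initial densities.
\end{definition}

\subsection{Reduction to an equation for the field}

\begin{lemma}\label{lem:resp}
Let $\delta>0$, $\eta_0=\frac12\min(1,\kappa_1^2)$ and $-\eta_0\le\eta\le\beta/2$. If $\|w\|_0+\|n_0\|\le\epsilon$ and $\epsilon$ is small, the optimal response to $w$ is unique and satisfies $\|n(t)\|\le Ce^{\eta t}(\|w\|_\eta+\|n_0\|)$. The field that it generates has the form
\[
\cA w+\cB n_0+\cR(w,n_0).
\]
The linear maps $\cA:X_\eta\to X_\eta$ and $\cB:\cH_0\to X_\eta$ are bounded, $\cR(0,0)=0$, and on this $\epsilon$-ball
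\begin{equation}\label{eq:rem}
\|\cR(w,n_0)-\cR(\tilde w,\tilde n_0)\|_\eta\le C\epsilon\big(\|w-\tilde w\|_\eta+\|n_0-\tilde n_0\|\big).
\end{equation}
The map $\cA$ preserves Fourier modes, and its norm on the span of the modes $|k|>k_0$ is $O(k_0^{-1/2})$.
\end{lemma}

\begin{proof}
Let $P_t$ be the Markov semigroup generated by $v\partial_y-\Lambda$. Before periodization in $y$, its kernel is Gaussian with mean $(y+E_tv,e^{-t}v)$. For $t\le1$, rescale the two coordinates by $t^{-3/2}$ and $t^{-1/2}$. The covariance becomes uniformly nondegenerate, and the $v$-derivative of the mean becomes $O(t^{-1/2})$. The Cauchy--Schwarz inequality and the semigroup property give
\begin{equation}\label{eq:grad}
|\partial_vP_t\psi|\le C(1+t^{-1/2})(P_t\psi^2)^{1/2}\qquad(t>0).
\end{equation}
Given $v_0$ and $v_t$, the displacement $y_t-y_0$ is Gaussian with variance $2t-4\tanh(t/2)$. So $P_t$ has norm at most $\min(1,e^{-\kappa^2(t-2)})$ on a mode $k\ne0$. On the mode $0$ of $\cH_0$ its norm is $e^{-t}$. Combining this with (\ref{eq:grad}) and taking adjoints,
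\begin{equation}\label{eq:decay}
\|P_t^*\|_{\cH_0\to\cH_0}\le Ce^{-2\eta_0t},\qquad \|P_t^*\partial_v^*\|_{\cH\to\cH_0}\le C(1+t^{-1/2})e^{-2\eta_0t}.
\end{equation}

The source $vw$ in (\ref{eq:HJB}) is unbounded, but it can be removed. Write $w=w_0(t)+\Phi_y$, where $\Phi$ has mean zero in $y$, and let $q(t)=D\int_0^\infty e^{-Ds}w_0(t+s)ds$. Then $a-qv+D\Phi$ solves (\ref{eq:HJB}) with the right side replaced by the bounded function
\[
\psi=D(\beta\Phi-\Phi_t-\tfrac12w^2)+\tfrac12c^2 .
\]
We therefore solve
\begin{align}
c(t)&=q(t)+\int_0^\infty e^{-\beta s}\partial_vP_s\psi(t+s)\,ds,\label{eq:c}\\
n(t)&=P_t^*n_0+\int_0^tP_{t-s}^*\partial_v^*[(1+n)c](s)\,ds .\label{eq:n}
\end{align}
By (\ref{eq:grad}), the first equation is a contraction on a ball of radius $C\epsilon$ of bounded continuous functions $c$. By (\ref{eq:decay}), the second is then a contraction in $C_b([0,\infty);\cH_0)$, with $\sup_t\|n\|\le C\epsilon$.

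Apply It\^o's formula with $\psi$ replaced by smooth approximations, and pass to the limit using (\ref{eq:grad}). This shows that the cost of any drift $-v+\tilde c$ of finite cost exceeds that of $-v+c$ by a positive multiple of $\mathbb E\int e^{-\beta t}|\tilde c-c|^2dt$. Thus $c$ is the unique optimal feedback, and (\ref{eq:n}) gives its density.

Both integral operators are also bounded with the weight $e^{-\eta t}$. Each nonlinear term is a product of two factors of unweighted size $O(\epsilon)$. Taking differences of Picard iterates therefore gives the bound on $n$, and the weighted estimate (\ref{eq:rem}) for the nonlinear parts of $c$ and $n$. The current $J=\av{(\mu+v)n}$ lies in $L^2$, and
\[
J_t=-\partial_y\av{v(\mu+v)n}-\av{vn}+\av{(1+n)c}
\]
lies in $H^{-1}$, with the same estimates. Convolution with $\phi$ gains one derivative. Since $X_0\cdot X_\eta\subset X_\eta$, composing with $\mathcal G$ yields (\ref{eq:rem}).

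Finally, $\cA$ commutes with translations in $y$. On the modes $|k|>k_0$ we have $q=0$ and $\|\Phi\|_\infty+\|\Phi_t\|_\infty\le Ck_0^{-1/2}(\|w\|_{L^2}+\|w_t\|_{L^2})$, which gives the last claim.
\end{proof}

\subsection{Linearization and the characteristic equation}

In this subsection $\beta\ge0$. For the mode $e^{\lambda t+i\kappa y}$ with $k\ge1$, put $\tl=\beta-\lambda$. The linearized equations are
\begin{equation}\label{eq:lin}
Ba=Dvw,\qquad An=\Lambda a,\qquad A=\lambda+\Lambda+i\kappa v,\quad B=\tl+\Lambda-i\kappa v .
\end{equation}
Both operators are invertible for $-\kappa^2<\re\lambda<\beta+\kappa^2$. Since $i\kappa v=\tl-B1$, we have
\[
\varrho=\frac{D\tl w}{i\kappa}\av{\partial_vA^{-1}1\cdot\partial_vB^{-1}1}.
\]
By (\ref{eq:semi}) the average equals $\kappa^2S(\lambda)$, where
\begin{gather*}
S(\lambda)=\int_0^\infty\!\!\int_0^\infty e^{-\lambda t-\tl\tau}E_tE_\tau K(t,\tau)\,dt\,d\tau,\\
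K(t,\tau)=\exp\big(-\kappa^2[t-E_t+\tau-E_\tau-E_tE_\tau]\big).
\end{gather*}
Thus $m=D\lambda\tl Sw$, and (\ref{eq:mom}) becomes $\Delta_k(\lambda)w=0$ with
\begin{equation}\label{eq:Delta}
\Delta_k(\lambda)=1-g_kD(\lambda-i\kappa\mu)\tl\,S(\lambda).
\end{equation}
For $k=0$, both $a$ and $n$ are multiples of $v$, and $\Delta_0=1-gD/((1+\lambda)(1+\tl))$. Its zeros are real, with $\lambda_-<0$ and $\lambda_+>\beta$.

\begin{lemma}\label{lem:Delta}
Let $k\ge1$.

(a) There is a symmetric function $p\ge0$ such that
\begin{gather*}
N(\lambda):=(\lambda+\kappa^2)(\tl+\kappa^2)S(\lambda)=\int_0^\infty\!\!\int_0^\infty e^{-\lambda t-\tl\tau}p(t,\tau)\,dt\,d\tau,\\
\int_0^\infty p(t+\tau,\tau)\,d\tau=\tfrac12(1+\kappa^2+\kappa^2E_t)f(t)\qquad(t\ge0).
\end{gather*}

(b) $\Delta_k\to1$ as $|\im\lambda|\to\infty$, locally uniformly in $\re\lambda$ and in the parameters. For $0\le\re\lambda\le\beta/2$,
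\begin{equation}\label{eq:unif}
|1-\Delta_k(\lambda)|\le|g_k|D\big(1+2\mu(1+1/\kappa)\big).
\end{equation}

(c) If $\beta\le1$ and $\re\lambda=0$, the solution of (\ref{eq:lin}) has $|m|\le|w|$.

(d) If $\beta>0$, then on the line $\re\lambda=\beta/2$ the function $\Delta_k$ has no zero and has winding number zero. The same holds for $\Delta_0$.
\end{lemma}

\begin{proof}
(a) Direct calculation gives
\begin{equation}\label{eq:K}
(\partial_t+\kappa^2)K=\kappa^2e^{-t}(1+E_\tau)K,\qquad(\partial_t+\partial_\tau)K=-2\kappa^2E_tE_\tau K .
\end{equation}
Let $p=(\partial_t+\kappa^2)(\partial_\tau+\kappa^2)(E_tE_\tau K)$. The formula for $N$ follows by integration by parts, because $E_0=0$. The first identity in (\ref{eq:K}) and its mirror image show that $p\ge0$. The second gives $p=-(\partial_t+\partial_\tau)T$, where
\[
T=\frac{(\partial_t+\kappa^2)(\partial_\tau+\kappa^2)K}{2\kappa^2}=\tfrac12e^{-t-\tau}\big[1+\kappa^2(1+E_t)(1+E_\tau)\big]K .
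\]
The integral of $p$ along the diagonal ray from $(t,0)$ is therefore $T(t,0)$.

(b) The limit follows from (a) and the Riemann--Lebesgue lemma. Take $w=1$. The energy identities for (\ref{eq:lin}) are
\begin{equation}\label{eq:energy}
\re\tl\,\|a\|^2+\|a_v\|^2=D\re\av{va},\qquad\re\lambda\,\|n\|^2+\|n_v\|^2=\re\av{\bar n_va_v}.
\end{equation}
Since $\av{va}=\av{a_v}$, they give $|m|\le\|n_v\|\le\|a_v\|\le D$. If $|\lambda|\ge\kappa$, then $|\varrho|\le D$ by mass conservation. Otherwise the moment equation $(\lambda+1)m+i\kappa(\varrho+\av{vn_v})=\av{a_v}$ gives $|\varrho|\le2D(1+1/\kappa)$. Now use $1-\Delta_k=g_k(\mu\varrho+m)$.

(c) Let $z=|\av{va}|\le\min(\|a\|,\|a_v\|)$. Then (\ref{eq:energy}) gives $z\le1$ and
\[
|m|^2\le\|a_v\|^2\le Dz-\beta z^2=1-(1-z)(1-\beta z)\le1 .
\]

(d) On this line $\tl=\bar\lambda$, so $\kappa^2S=\|\partial_vB^{-1}1\|^2>0$. Hence $\im\Delta_k=\frac12g_kD\kappa\mu\beta S$ has a fixed strict sign, unless $g_k=0$ and $\Delta_k\equiv1$. Also $\Delta_0\ge1-g$ there.
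\end{proof}

\subsection{Nonlinear stability of the ordered equilibrium}

The next lemma takes the place of the invertibility assumption of Ref.~\onlinecite{GH}. It uses the fact that the flock moves, that is, $\mu\ne0$.

\begin{lemma}\label{lem:fred}
Let $\delta>0$ and $-\eta_0\le\eta<\beta/2$. Then $I-\cA$ is injective on $X_\eta$. Its range is closed if no $\Delta_k$ vanishes on $\re\lambda=\eta$. It is invertible if no $\Delta_k$ vanishes in $\eta\le\re\lambda\le\beta/2$. Only finitely many $k$, independent of $\eta$, need to be checked.
\end{lemma}

\begin{proof}
Let $w=\cA w$, and consider one Fourier mode with $g_k\ne0$. The corresponding $a$ and $n$ are $O(e^{\eta t})$ and solve
\[
a_t=(\beta+\Lambda-i\kappa v)a-Dvw,\qquad n_t=-(\Lambda+i\kappa v)n+\Lambda a,\qquad n(0)=0 .
\]
Consequently
\[
\frac{d}{dt}\big(e^{-\beta t}\av{\bar an}\big)=e^{-\beta t}\big(\|a_v\|^2-D\bar wm\big).
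\]
Integrating and taking imaginary parts gives $\int_0^\infty e^{-\beta t}\im(\bar wm)dt=0$. Let $k\ne0$. From $w=g_k(\mu\varrho+m)$ and $\varrho_t=-i\kappa m$ we get
\[
\im(\bar wm)=\frac{g_k\mu}{2\kappa}\,\frac d{dt}|\varrho|^2 .
\]
As $\varrho(0)=0$, it follows that $\beta\int_0^\infty e^{-\beta t}|\varrho|^2dt=0$. Hence $\varrho$, $m$ and $w$ vanish. For $k=0$, $m$ is a multiple of $e^{\lambda_+t}-e^{\lambda_-t}$, and the growth bound forces $m=w=0$. This proves injectivity.

By Lemma \ref{lem:resp}, $I-\cA$ is invertible on the high modes. On each remaining mode,
\begin{gather*}
(\cA w)(t)=\int_0^t\!\int_0^\infty\Theta(t-s,\tau)\,w(s+\tau)\,d\tau\,ds,\\
\Theta(t,\tau)=g_kDe^{-\beta\tau}\av{(\mu+v)e^{-t(\Lambda+i\kappa v)}\Lambda e^{-\tau(\Lambda-i\kappa v)}v}.
\end{gather*}
For $k\neq0$, (\ref{eq:semi}) and its time derivative show that $\Theta$ is $e^{-\beta\tau}K$ times a polynomial in $E_t,E_\tau$. For $k=0$ it is $gDe^{-t-D\tau}$. So $\Theta$ and its first derivatives are $O(e^{-2\eta_0t-(\beta+2\eta_0)\tau})$. In particular, $\cA$ maps $e^{\eta t}C_b$ into $e^{\eta t}C_b^1$, and it suffices to work in $e^{\eta t}C_b$.

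Extend $w$ by zero and let $s$ range over $(-\infty,t)$. This produces a Wiener--Hopf operator with symbol $1-\Delta_k$ on $\re\lambda=\eta$. The kernel of the added term obeys the same bounds as $\Theta$, so that term is compact by the Arzel\`a--Ascoli theorem.

We now use Krein's theorem \cite{Krein}. If $j\in L^1(\mathbb R)$ and $1-\hat j$ has no real zero, then $w\mapsto w-\int_0^\infty j(\cdot-s)w(s)ds$ is Fredholm on $C_b([0,\infty))$, and its index is, up to sign, the winding number of $1-\hat j$. This gives the closed range. If the strip contains no zero, the winding number is zero by Lemma \ref{lem:Delta}(b,d), and injectivity gives invertibility.
\end{proof}

\begin{theorem}\label{thm:crit}
Let $r,\delta>0$. For small $\epsilon$, each initial density has at most one $\epsilon$-close equilibrium. If no $\Delta_k$ with $k\ge1$ vanishes in $0\le\re\lambda\le\beta/2$, the ordered state is stable. If one of them has a zero with $0<\re\lambda<\beta/2$, it is unstable.
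\end{theorem}

\begin{proof}
The $\epsilon$-close equilibria are the small solutions of
\begin{equation}\label{eq:fix}
(I-\cA)w=\cB n_0+\cR(w,n_0).
\end{equation}
The zeros of the $\Delta_k$ are countable, so we can choose $\eta\in(0,\beta/2)$, as small as we wish, with no zero on $\re\lambda=\eta$. By Lemma \ref{lem:fred}, $I-\cA$ is bounded below on $X_\eta$, with closed range $Y$. By (\ref{eq:rem}), two $\epsilon$-close equilibria satisfy
\begin{equation}\label{eq:cone}
\|w-\tilde w\|_\eta\le C\|n_0-\tilde n_0\|,\qquad\operatorname{dist}\big(\cB(n_0-\tilde n_0),Y\big)\le C\epsilon\|n_0-\tilde n_0\|.
\end{equation}
The first inequality gives uniqueness.

Suppose the closed strip contains no zero. By Lemmas \ref{lem:Delta}(b) and \ref{lem:fred}, $I-\cA$ is invertible on $X_{\eta'}$ for some $\eta'<0$. Then (\ref{eq:fix}) is solved by contraction in a ball of radius $C\|n_0\|$ in $X_{\eta'}$. Lemma \ref{lem:resp} gives the decay of $n$.

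Suppose instead that $\Delta_k(\lambda)=0$ with $0<\re\lambda<\beta/2$, and take $\eta<\re\lambda$. The field $w=e^{\lambda t+i\kappa y}$ solves $(I-\cA)w=\cB n_1$, where $n_1$ is the initial value of the corresponding mode (\ref{eq:lin}). It is the only solution in $X_{\re\lambda}$, and it is not in $X_\eta$. Hence $\cB n_1\notin Y$. After taking a real or imaginary part and approximating, we may assume that $n_1\in\cH_0$ is real and bounded.

The second inequality in (\ref{eq:cone}) extends to the closure of the set of densities with an $\epsilon$-close equilibrium. For small $\epsilon$, this closure therefore meets each line parallel to $n_1$ at most once. Densities with $\inf n_0>-1$ are dense, and each lies on a segment of densities parallel to $n_1$. So the closure has empty relative interior.
\end{proof}

\section{The phase transition at small discount}

\subsection{Stability on every ring}

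\begin{theorem}\label{thm:sub}
Let $0<r\delta^2\le1/20$, and assume (\ref{eq:S}). Then the ordered state is stable for every $l>2$. Condition (\ref{eq:S}) holds whenever $r\ge r_\infty$.
\end{theorem}

\begin{proof}
The last claim follows from $\theta\ge\sigma^2\sqrt r/2$. Since $r\delta^2=\beta^2/(1+\beta)$, we have $0<\beta\le1/4$.

Suppose that $\Delta_k(-i\omega)=0$ with $\omega$ real. If $|\omega|\ge\kappa$, then $w=g_k(1+\kappa\mu/\omega)m$ contradicts (\ref{eq:S2}) and Lemma \ref{lem:Delta}(c). So let $|\omega|\le\kappa$, and put $b=\kappa^2$. The equation $\Delta_k=0$ can be written as
\[
\lambda+b(b+\beta)/\tl=g_kD(\lambda-i\kappa\mu)N(\lambda).
\]
Its real part is
\[
\frac{\beta b(b+\beta)}{\beta^2+\omega^2}=g_kD(\omega+\kappa\mu)\im N .
\]
Because $p$ is symmetric and nonnegative,
\[
|\im N|=\Big|\iint_{t>\tau}\sin(\omega(t-\tau))\,(e^{-\beta\tau}-e^{-\beta t})\,p\Big|\le\beta|\omega|Q,\qquad Q:=\iint_{t>\tau}(t-\tau)^2p .
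\]
Together with (\ref{eq:S2}), this yields
\begin{equation}\label{eq:contra}
b+\beta<D(b+\beta^2)Q .
\end{equation}

To estimate $Q$, let $I_j=\int_0^\infty t^jf\,dt$. Integrating $t^j(-f')$ by parts for $j=0,1,2$ gives
\[
b\int E_tf=1-I_0,\qquad b\int tE_tf=I_0-I_1,\qquad b\int t^2E_tf=2I_1-I_2 .
\]
Since $t\le(1+t)E_t$, we obtain $bI_1\le1-I_1$ and $bI_2\le I_0+I_1-I_2$. With $I_0\le1$, this gives $I_1\le1/(1+b)$ and $I_2\le(2+b)/(1+b)^2$. By Lemma \ref{lem:Delta}(a),
\begin{equation}\label{eq:Q}
Q=I_1+\tfrac12bI_2\le1-\frac{b^2}{2(1+b)^2}.
\end{equation}
Therefore
\[
D(b+\beta^2)Q-(b+\beta)\le\beta(b-1+\beta+\beta^2)-\frac{b^3}{2(1+b)^2}\le\frac14\Big(b-\frac{11}{16}\Big)_+-\frac{b^3}{2(1+b)^2}.
\]
The right side is negative. Indeed,
\[
2b^3-\big(b-\tfrac{11}{16}\big)(1+b)^2=\tfrac{11}{16}+\tfrac38b-b^2\big(\tfrac{21}{16}-b\big),
\]
and $b^2(\frac{21}{16}-b)\le\frac4{27}(\frac{21}{16})^3<\frac{11}{16}$. This contradicts (\ref{eq:contra}).

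So $\Delta_k$ has no zero on $\re\lambda=0$, and by Lemma \ref{lem:Delta}(d) it has none on $\re\lambda=\beta/2$. Both facts persist as $g_k$ is scaled down to $0$. By the argument principle and Lemma \ref{lem:Delta}(b), the strip contains no zero. Theorem \ref{thm:crit} applies.
\end{proof}

\subsection{The vanishing-discount limit}

At $\delta=0$ the parameters are $\kappa_k=\sqrt2\pi k\sigma r^{3/4}/l$ and $\mu=\sqrt2\,\xi/(\sigma r^{1/4})$. For real $\omega$, the second identity in (\ref{eq:K}) turns $m/w=\omega^2S(-i\omega)$ into
\begin{equation}\label{eq:chi}
\chi_\kappa(\omega)=\frac{\omega^2}{\kappa^2}\int_0^\infty\cos(\omega t)\,e^{-\kappa^2(t-1+e^{-t})}dt=\frac{\omega^2N(-i\omega)}{\omega^2+\kappa^4}.
\end{equation}
By Lemma \ref{lem:Delta} and its proof, $0<\chi_\kappa\le1$ for $\omega\ne0$. We have $\Delta_k(-i\omega)=1-F_k(\omega)$, where
\[
F_k(\omega)=\frac{\chi_\kappa(\omega)}{R(\omega)},\qquad R(\omega)=\frac{\omega}{g_k(\omega+\kappa\mu)},\qquad F_k(0)=0 .
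\]

Call $(k,\omega)$, with $k\ge1$, a \emph{neutral mode} if $F_k(\omega)=1$. Up to the change of frame and units, these are the imaginary eigenvalues of Ref.~\onlinecite{GH}. Since $\chi_\kappa\le1$, the inequality $F_k\ge1$ forces $g_k\omega>0$. As $R'=\kappa\mu/(g_k(\omega+\kappa\mu)^2)$, it follows that
\begin{equation}\label{eq:R}
\omega R'(\omega)>0\quad\text{at every neutral mode.}
\end{equation}
Call a neutral mode \emph{rising}, \emph{critical} or \emph{falling} according as $\omega\chi_\kappa'(\omega)$ is positive, zero or negative.

\begin{theorem}\label{thm:limit}
Fix $r$ and $l$. If every neutral mode is rising, the ordered state is stable for all sufficiently small $\delta>0$. If some neutral mode is falling, it is unstable for all sufficiently small $\delta>0$.
\end{theorem}

\begin{proof}
Let $\chi^\delta(\Omega)$ be the value of $D\lambda\tl S$ at $\lambda=\beta/2-i\Omega$, and let $R^\delta$ be $R$ with the parameters of the discounted game. Near a neutral mode, both are analytic in $(\delta,\Omega)$, are real for real $\Omega$, and reduce to $\chi_\kappa$ and $R$ at $\delta=0$. For $\lambda=\beta\zeta-i\omega$ with $\zeta,\omega$ real, the equation $\Delta_k=0$ is
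\[
\chi^\delta\big(\omega-i\beta(\tfrac12-\zeta)\big)=R^\delta(\omega+i\beta\zeta).
\]
Consider zeros along which $\delta\to0$ and $(\omega,\zeta)$ converges; we may also let $r$ converge. The limit of $(k,\omega)$ is a neutral mode. Taking imaginary parts and dividing by $\beta$, we find in the limit
\begin{equation}\label{eq:zeta}
\zeta R'(\omega)+(\tfrac12-\zeta)\chi_\kappa'(\omega)=0 .
\end{equation}

Suppose that the closed strip contains a zero for a sequence $\delta\to0$. By Lemma \ref{lem:Delta}(b), $k$ and $\omega$ stay bounded. A subsequence yields (\ref{eq:zeta}) with $0\le\zeta\le\frac12$. By (\ref{eq:R}), this is impossible at a rising mode.

At a falling mode, $\chi_\kappa'$ and $R'$ have opposite signs. The zero is then simple and continues analytically in $\delta$, so $\zeta=\re\lambda/\beta$ has a limit. By (\ref{eq:zeta}) this limit lies in $(0,\frac12)$. Both claims now follow from Theorem \ref{thm:crit}.
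\end{proof}

\begin{lemma}\label{lem:long}
The mode $k=1$ has a falling neutral frequency, and no critical one, in each of the following cases:
(a) $l$ is fixed and $r$ is small enough;
(b) $r\le r_1<r_\infty$ and $l$ is large enough, depending on $r_1$.
\end{lemma}

\begin{proof}
In both limits $\kappa=\kappa_1\to0$ and $\kappa\mu\to0$, and there is $s_1>1$ with $\liminf g_1(1+\mu/s_1)>1$. By Lemma \ref{lem:Delta}(a),
\[
N(-i\omega)=\int_0^\infty\cos(\omega t)(1+\kappa^2+\kappa^2E_t)f\,dt .
\]
This is analytic in $(\omega^2,\kappa^2)$ near the origin and equals $1/(1+\omega^2)$ at $\kappa=0$. Hence, as $(\omega,\kappa)\to0$,
\begin{equation}\label{eq:small}
\chi_\kappa=\frac{\omega^2(1+o(1))}{\omega^2+\kappa^4},\qquad\frac{\omega\chi_\kappa'}{\chi_\kappa}=\frac{2\kappa^4}{\omega^2+\kappa^4}-2\omega^2(1+o(1)).
\end{equation}
So there is a fixed $\omega_0>0$ such that, eventually, $\chi_\kappa'>0$ on $(0,\kappa/s_1]$, $F_1>1$ on $[\kappa/s_1,s_1\kappa]$, and $\chi_\kappa'<0$ on $[s_1\kappa,\omega_0]$. Also $F_1\le g(1+\kappa\mu/\omega_0)<1$ for $\omega\ge\omega_0$, and $F_1<1$ for $\omega\le0$. Thus no root of $F_1=1$ is critical, and there is a falling one in $(s_1\kappa,\omega_0)$.
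\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $l>2$ there are costs $0<r_*(l)<r_c(l)<\infty$ with the following properties.

(a) The undiscounted game has a neutral mode if and only if $r\le r_c(l)$.

(b) The cost $r_*(l)$ is the largest one with a neutral mode that is not rising. For each $r>r_*(l)$, the ordered state is stable for all sufficiently small $\delta>0$. For each sufficiently small $r$, it is unstable for all sufficiently small $\delta>0$.

(c) One has $r_*(l)<r_\infty$. If $r_1<r_\infty$ and $l$ is large enough, then for each $r\le r_1$ the ordered state is unstable for all sufficiently small $\delta>0$.

(d) As $l\to\infty$, $r_*(l)\to r_\infty$ and $r_c(l)\to\infty$.
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:mono}
\kappa\mapsto\chi_\kappa(\kappa s)\ \text{is nonincreasing for each real }s .
\end{equation}
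This is an instance of the known fact that an antisymmetric perturbation lowers the asymptotic variance of a reversible process \cite{DLP}. Take $w=1$ in (\ref{eq:lin}). Here $B=\Lambda-i\kappa(v-s)$ and $A=B^*$, so $\chi_\kappa=\|a_v\|^2=\re\av{va}$ with $a=B^{-1}v$. Write $a=a_1+ia_2$ with $a_1,a_2$ real. Then $\Lambda a_2=\kappa(v-s)a_1$, and
\[
\partial_\kappa\re\av{va}=\re\av{i(v-s)a^2}=-\frac2\kappa\av{a_2\Lambda a_2}\le0 .
\]

Now $F_k(\kappa s)=g_k(1+\mu/s)\chi_\kappa(\kappa s)$. Lowering $r$ lowers $\kappa$ and raises $\mu$, so it raises $F_k(\kappa s)$ wherever this is at least $1$. As $F_k(0)=0$, every cost below one with a neutral mode also has a neutral mode. This set of costs is nonempty by Lemma \ref{lem:long}(a). It is bounded by (\ref{eq:unif}), since $\mu\to0$ and $\kappa_1\to\infty$ as $r\to\infty$. It is closed in $(0,\infty)$, since neutral modes are locally bounded by Lemma \ref{lem:Delta}(b). This proves (a).

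The costs with a neutral mode that is not rising likewise form a nonempty closed subset of $(0,r_c]$. Let $r_*$ be its maximum. At $r=r_c$ we have $F_k\le1$ everywhere, since otherwise a larger cost would have a neutral mode. Each neutral mode at $r_c$ is therefore a maximum of $F_k$, where $\chi_\kappa'=R'$. By (\ref{eq:R}) it is rising. Hence $r_*<r_c$, and (b) follows from Theorem \ref{thm:limit} and Lemma \ref{lem:long}(a).

Let $r\ge r_\infty$, and consider a neutral mode. By (\ref{eq:S2}) and $\chi_\kappa\le1$ we have $|\omega|<\kappa$, and then
\[
\omega^2+\kappa^4=g_k(\omega+\kappa\mu)\,\omega N<\kappa|\omega|N .
\]
By (\ref{eq:Q}), $|\partial_\omega N(-i\omega)|\le2Q|\omega|\le2|\omega|$. Differentiating (\ref{eq:chi}) gives
\[
\frac{\omega\chi_\kappa'}{\chi_\kappa}\ge\frac{2\kappa^4-2\kappa|\omega|^3}{\omega^2+\kappa^4}>0 .
\]
So $r_*<r_\infty$. The rest of (c), and the limit of $r_*$, follow from Lemma \ref{lem:long}(b) and Theorem \ref{thm:limit}.

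Finally, for any fixed $r$, (\ref{eq:small}) gives $F_1(\kappa_1^2)=g_1(1+\mu/\kappa_1)(\frac12+o(1))\to\infty$ as $l\to\infty$. Hence $r_c\to\infty$.
\end{proof}

For the values $h=5$, $\sigma=2$ of Ref.~\onlinecite{GH}, formula (\ref{eq:rinf}) gives $r_\infty=2025/64$. At $l=10$, a rough evaluation of (\ref{eq:chi}), used in no proof, gives $r_*\approx0.78$ and $r_c\approx0.94$. The value reported there is $r_c\approx0.95$.

\subsection{Travelling wave equilibria}

\begin{theorem}\label{thm:waves}
Suppose that at the cost $r_1$ the mode $k=1$ has a falling neutral frequency and no critical one, and let $r_2>r_*(l)$. For each small $\delta>0$, and then each small $\epsilon>0$, there are $r\in(r_1,r_2)$ and $s>0$ for which the game has a travelling wave equilibrium
\[
w=U(y-st),\qquad U(y)=\epsilon\cos(\kappa_1y)+O(\epsilon^2)\ \text{in }H^1 .
\]
As $\epsilon\to0$ and then $\delta\to0$, every limit point of $(r,\kappa_1s)$ is a cost together with a critical neutral frequency of the mode $k=1$.

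The hypotheses hold for every $l$ if $r_1$ is small. They also hold for any $r_1<r_\infty<r_2$ if $l$ is large. In the latter case, as $l\to\infty$, the limiting costs tend to $r_\infty$ and the limiting wave speeds $\xi+s\sqrt\theta$ tend to $\xi/(1-g)$.
\end{theorem}

\begin{proof}
We use a Lyapunov--Schmidt reduction and the Brouwer degree, in the manner of topological Hopf theorems \cite{AY}. Consider the map
\[
(r,s)\mapsto\Delta_1(-i\kappa_1s)\in\mathbb C
\]
on the rectangle $[r_1,r_2]\times[-s_0,s_0]$. Choose $s_0$ so that $|\Delta_1-1|<\frac12$ for $|s|\ge s_0$ and all small $\delta$.

Let $\delta$ be small. By the proof of Theorem \ref{thm:limit}, $\Delta_1$ has no zero in the closed strip at $r_2$. At $r_1$ it has a zero in the open strip. It has none on the imaginary axis at $r_1$, because $\zeta=0$ in (\ref{eq:zeta}) requires a critical mode. By Lemma \ref{lem:Delta}(d) and the argument principle, the winding number of $\Delta_1$ along the imaginary axis is zero at $r_2$ and nonzero at $r_1$. So the map has nonzero degree on the rectangle.

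At $\delta=0$ its zeros form a compact set $Z$, on which $s>0$. By (\ref{eq:mono}), on $Z$ we have
\[
|F_k(\kappa_ks)|\le|g_k|/g_1<1\qquad(k\ge2).
\]
Also $\Delta_0(0)=1-g$. By continuity and (\ref{eq:unif}), $Z$ has a neighborhood $\mathcal O\subset\{s>0\}$ in the rectangle on whose closure all $|\Delta_k(-i\kappa_ks)|$ with $k\ne\pm1$ are bounded below, uniformly for small $\delta$. For small $\delta$, all zeros of the map lie in the interior of $\mathcal O$. Its degree there is therefore nonzero.

Fix such a $\delta$. The construction of Lemma \ref{lem:resp} also works for $t\in\mathbb R$, if in (\ref{eq:n}) we drop $P_t^*n_0$ and integrate from $-\infty$. The resulting $1+n$ is a limit of densities started in the distant past, so it is a density. The construction commutes with translations in $t$ and $y$, and so it preserves travelling waves.

The equilibrium condition for $U\in H^1$ thus has the Fourier multiplier $\Delta_k(-i\kappa_ks)$ as its linear part, and a remainder that obeys (\ref{eq:rem}). After the ring is rescaled to a fixed length, the remainder is continuous in $(U,r,s)$. Indeed, by dominated convergence, the Picard iterates of (\ref{eq:c}) depend continuously on these data pointwise, and those of (\ref{eq:n}) do so in $\cH$. Both iterations converge uniformly.

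Write $U=\epsilon\cos(\kappa_1y)+V$, where $V$ has no modes $\pm1$. On the closure of $\mathcal O$, the equations for $k\ne\pm1$ determine $V=O(\epsilon^2)$ by contraction. There remains one complex equation,
\[
\Delta_1(-i\kappa_1s)+O(\epsilon)=0,
\]
whose error term is continuous and uniform in $(r,s)$. Since the degree is nonzero, it has a solution for small $\epsilon$.

Limit points as $\epsilon\to0$ are imaginary zeros of $\Delta_1$. Their limit points as $\delta\to0$ are critical, by (\ref{eq:zeta}) with $\zeta=0$.

The claims about the hypotheses follow from Lemma \ref{lem:long} and Theorem \ref{thm:main}(c). Let $l\to\infty$ with $r\in[r_1,r_2]$. A neutral frequency of the first mode satisfies $0<\omega\le g\kappa_1\mu/(1-g)\to0$. If it is critical, (\ref{eq:small}) forces $s\to1$ and $\chi_\kappa\to1$. Then $F_1=1$ gives $g(1+\mu)\to1$. Hence $r\to r_\infty$ and $\sqrt\theta\to g\xi/(1-g)$.
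\end{proof}

\section{Conclusions and Discussion}

Under assumption (\ref{eq:G}), the kinetic Czir\'ok game has two distinct thresholds. At $r_c$ the undiscounted game acquires undamped linear waves. For $r_*<r<r_c$, a small discount leaves the ordered state locally attracting. Equation (\ref{eq:zeta}) shows why. A simple rising mode moves either to $\re\lambda<0$, where it decays at a rate of order $\delta$, or to $\re\lambda>\beta/2$, where the equilibrium does not excite it. A mode becomes unstable when it lies on a falling flank of $\chi_\kappa$, which is the power spectrum of current fluctuations in the ordered state.

On long rings the transition of the weakly discounted game is governed by condition (\ref{eq:S}), as is that of the Czir\'ok model with the same relaxation rate. In this sense the inverse model of Grover and Huo reproduces the phenomenological threshold exactly, provided it is taken as a vanishing-discount limit. With no discount at all, every control cost lies below $r_c$ on a long enough ring.

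Our results are local, and the neighborhoods depend on $\delta$ and $l$. For $r\delta^2>1/20$ the criterion of Theorem \ref{thm:crit} holds, but we have not proved that (\ref{eq:S}) implies stability. For a fixed ring we have not shown that every $r<r_*(l)$ is unstable. The stability of the travelling waves and the direction of their bifurcation also remain open.

\end{document}
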